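# CAUSAL ABSTRACTION OF LINEAR SYSTEMS: A PROOF BY RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constructive abstractions between linear structural causal models (SCMs) are characterized by a system of block equations. Anonymous (2026) proves this for acyclic models and a class of cyclic ones, using four lemmas and a calculation with post-intervention total effect matrices. We obtain both directions from one identity, which compares the amounts by which a state and its aggregate violate their structural equations. The proof computes no inverse, makes no use of the graphs, and applies whenever the interventions have unique outcomes. We also replace the recursive construction behind that paper's sufficient graphical condition by a closed formula. Two small examples show how the original statements must be read in order to be true.

## 1 INTRODUCTION

A causal abstraction summarizes a large SCM by a small one in such a way that intervening and aggregating can be done in either order (Rubenstein et al., 2017; Beckers & Halpern, 2019). With $k$ high-level variables, this imposes a requirement for each of $2^k$ sets of targets. For linear models, the central theorem of Anonymous (2026, Theorem 5) reduces all these requirements to a disjointness condition and a set of block equations, there called the *Massidda Equations*. The graphical condition and the learning objective of that paper both rest on it.

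The existing proof solves the two models under each intervention and compares the solutions. It is easier to ask which equations the intervention breaks. Take two suppliers and a customer,
$$X_1=U_1,\qquad X_2=X_1+U_2,\qquad X_3=X_1+X_2+U_3.$$
The aggregates $Y_1=X_1+X_2$ and $Y_2=X_3$ obey $Y_1=2U_1+U_2$ and $Y_2=Y_1+U_3$. Holding the suppliers fixed breaks their two equations, by amounts $e_1$ and $e_2$. The equation for $Y_1$ is then broken by $2e_1+e_2$, and the equation for $Y_2$ stays intact. This is exactly what an intervention on $Y_1$ does. We develop this observation as follows.

1. We prove the algebraic characterization by tracking these *residuals* (Theorem 1). Necessity and sufficiency are obtained together, for a larger class of cyclic models than before.
2. We construct the abstraction guaranteed by the All-In and One-Child conditions from a single linear solve (Theorem 2). We also show that the $T$-faithfulness clause of that guarantee holds when paths do not cancel, but can fail under ordinary faithfulness.

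Section 2 fixes definitions and Section 3 states the results. Appendix A contains the proofs, which use no result from the papers discussed. Appendix B contains the examples.

### 1.1 Related Work

The block equations are due to Massidda et al. (2024, Theorem 3). They treat acyclic models under faithfulness and no-cancellation assumptions, and first establish results on the connectivity, composition and ordering of blocks. Fan & Zhang (2026) show that the sufficiency claim requires a restricted set of low-level interventions. For interventions on whole clusters of acyclic models, they recover sufficiency, and an equivalence for ordered blocks and a specified exogenous map. We rely here on the summary in their main text and have not compared the proofs in their appendix.

The only proof of the full cyclic statement known to us is that of Anonymous (2026). We keep two of its steps: writing observational consistency as $(I-A)S=T(I-\tilde A)$, and translating the matrix conditions into blocks. Our simplification is in the treatment of interventions, which takes up most of that proof. For the graphical condition, we borrow its device of avoiding finitely many hyperplanes.

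The other ingredients also have precedents. For $S=T$, the matrix equation is the classical condition for exact aggregation of a Leontief system (Hatanaka, 1952). Checking that aggregates obey the high-level structural equations is a familiar way to verify an abstraction (Rubenstein et al., 2017), and Lorenz & Tull (2026) study abstraction at the level of mechanisms in general. It is folklore that, in a fixed context, a hard intervention acts as a shift of the targeted noise terms. Kekić et al. (2024) study linear reductions under shift interventions, and our use of effects on a scalar target in Theorem 2 is in the spirit of their work.

## 2 BACKGROUND

**Notation.** States and contexts are row vectors, and variables are identified with their indices. For an index set $V$, we write $\mathbb R^V$ for the subspace of vectors that vanish outside $V$. In particular, $\mathbb R^\emptyset=\{0\}$.

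**Definition 1 (Linear SCM).** A linear SCM $\mathcal M$ with weight matrix $A\in\mathbb R^{p\times p}$ has structural equations $x=xA+u$, where $u\in\mathbb R^p$ is the exogenous *context*. Its graph has an edge $r\to q$ when $a_{rq}\ne0$. The *residual* of a state $x$ in context $u$ is $x(I-A)-u$.

The hard intervention $V\leftarrow v$ fixes the coordinates in $V$ and keeps all the other equations. Its outcomes are therefore the states $x$ with
$$x_V=v_V\qquad\text{and}\qquad x(I-A)-u\in\mathbb R^V. \tag{1}$$
The model is *solvable under $V$* if (1) has exactly one solution for all $u,v\in\mathbb R^p$. We denote that solution by $\mathcal M(u,V\leftarrow v)$. *Solvable* on its own refers to $V=\emptyset$.

The following standard fact serves only to confirm that our hypotheses cover all the models of Anonymous (2026).

**Lemma 1.** *If the graph is acyclic, or if $A\ge0$ entrywise and its spectral radius satisfies $\rho(A)<1$, then the model is solvable under every $V$.*

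## 3 LINEAR ABSTRACTIONS

### 3.1 Problem Setup

Let $\mathcal M_L$ and $\mathcal M_H$ have weight matrices $A\in\mathbb R^{p\times p}$ and $\tilde A\in\mathbb R^{k\times k}$. States are aggregated by $x\mapsto xT$ and contexts by $u\mapsto uS$. As in Anonymous (2026), the matrices $T,S\in\mathbb R^{p\times k}$ are *constructive*, meaning that no row has two non-zero entries. Put
$$\pi(j)=\{r:t_{rj}\ne0\},\qquad \Pi(j)=\{r:s_{rj}\ne0\},\qquad \pi(\Theta)=\bigcup_{j\in\Theta}\pi(j).$$
The *clusters* $\pi(j)$ are non-empty, so $x\mapsto xT$ is onto.

**Definition 2 (Abstraction).** Suppose that for every $\Theta\subseteq\{1,\dots,k\}$, $\mathcal M_L$ is solvable under $\pi(\Theta)$ and $\mathcal M_H$ is solvable under $\Theta$. Then $\mathcal M_H$ is a *constructive $T$-abstraction of $\mathcal M_L$ with exogenous map $S$* if $S$ has rank $k$ and
$$\mathcal M_L(u,\pi(\Theta)\leftarrow v)\,T=\mathcal M_H(uS,\Theta\leftarrow vT)\qquad\text{for all }\Theta\text{ and all }u,v\in\mathbb R^p. \tag{2}$$
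It is *marginalization-free* if the clusters cover $\{1,\dots,p\}$.

Equations (2) are the consistency equations of Anonymous (2026, Section 3.1). As there, low-level interventions act on whole clusters.

### 3.2 An Algebraic Characterization

Define the *blocks* $B(j)=\pi(j)\cup\Pi(j)$ for $1\le j\le k$, and let $B(0)$ collect any indices that lie in no block. Write $A_{ij}$ for the submatrix of $A$ with rows $B(i)$ and columns $B(j)$. Write $\mathbf t_j$ and $\mathbf s_j$ for the $j$th columns of $T$ and $S$, restricted to $B(j)$.

**Theorem 1.** *Under the solvability assumption of Definition 2, the following are equivalent.*

*(i) $\mathcal M_H$ is a constructive $T$-abstraction of $\mathcal M_L$ with exogenous map $S$.*

*(ii) $(I-A)S=T(I-\tilde A)$, and $\pi(i)\cap\Pi(j)=\emptyset$ whenever $i\ne j$.*

*(iii) The blocks are pairwise disjoint and, for $1\le i,j\le k$,*
$$(I-A_{ii})\mathbf s_i=(1-\tilde a_{ii})\mathbf t_i,\qquad A_{ij}\mathbf s_j=\tilde a_{ij}\mathbf t_i\quad(i\ne j),\qquad A_{0j}\mathbf s_j=0. \tag{3}$$

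The equivalence of (i) and (iii) is Theorem 5 of Anonymous (2026). The block decomposition used there places every variable in some block, and the last equation in (3) is then vacuous. That convention still permits marginalized variables, since $\Pi(j)$ may extend beyond $\pi(j)$. Without the convention, the last equation is needed (Appendix B.1).

The idea of the proof is that, once the matrix equation in (ii) holds, $S$ sends low-level residuals to high-level residuals. The other condition in (ii) says that breaking the equations of cluster $i$ can break only the equation of $Y_i$.

### 3.3 A Sufficient Graphical Condition

Now suppose that only $\mathcal M_L$ and a partition $\pi$ of its variables are given. The *cluster graph* $\mathcal G_\pi$ has an edge $i\to j$, for $i\ne j$, if some edge runs from $\pi(i)$ to $\pi(j)$. The following three notions are from Anonymous (2026).

- **All-In:** if $i\to j$ in $\mathcal G_\pi$, then every member of $\pi(i)$ has an edge into $\pi(j)$.
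- **One-Child:** no vertex of $\mathcal G_\pi$ has two children.
- **$T$-faithfulness:** $(AT)_{rj}\ne0$ whenever $r$ has an edge into $\pi(j)$.

Theorem 8 of that paper is stated under a standing assumption of causal faithfulness, which its proof uses to exclude cancellation among paths. Two readings of this assumption need to be distinguished.

**Definition 3.** A model as in Lemma 1 has *no cancelling paths* if every non-empty set of directed walks with a common start and a common end has non-zero total weight. Here the weight of a walk is the product of its edge weights. A solvable model with independent exogenous variables is *faithful* if every conditional independence among its endogenous variables is a d-separation in its graph.

The first property always holds when $A\ge0$ and $\rho(A)<1$. On an acyclic graph it holds for almost all weights, since it only excludes the zeros of finitely many non-zero polynomials.

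**Theorem 2.** *Let $\pi$ satisfy All-In and One-Child, and let $\mathcal G_\pi$ be acyclic, as it must be if the low-level graph is acyclic.*

*(a) If $\mathcal M_L$ has no cancelling paths, it has a marginalization-free, $T$-faithful constructive $T$-abstraction with clusters $\pi$ and high-level graph $\mathcal G_\pi$.*

*(b) If $\mathcal M_L$ is faithful, it has a marginalization-free constructive $T$-abstraction with clusters $\pi$ and high-level graph $\mathcal G_\pi$.*

Part (a) gives Theorem 8 of Anonymous (2026) under the first reading. Under the second, part (b) gives everything except $T$-faithfulness, and Appendix B.2 shows that this clause is then false in general.

## 4 DISCUSSION

The outcome of an intervention depends on its targets through a matrix inverse. The condition on its residual is just membership in a coordinate subspace. Working with residuals therefore handles all interventions at once, and cycles need no separate treatment. The equivalence of (i) and (ii) does not even use the constructiveness of $S$, so it also covers high-level models whose noise terms share low-level sources.

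**AI use statement.** This note was written by an AI system. Its proofs and calculations have not been machine-checked.

## A MATHEMATICAL PROOFS

Table 1: The two proofs of the algebraic characterization.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Models covered | Acyclic, or non-negative with $\rho<1$ | All for which (2) is defined |
| Solvability in those two classes | Determinants and Gelfand's formula | Geometric series |
| Necessity of disjoint blocks | Separate intervention argument (Lemma 3) | Identity (4) |
| Algebraic form of consistency | Post-intervention inverses (Lemma 4) | Identity (4) |
| Sufficiency for every $\Theta$ | Expansion in selector matrices | Identity (4) |

### A.1 Proof of Lemma 1

*Proof.* After substituting $x_V=v_V$, (1) is a square system with matrix $I-C$, where $C$ is the principal submatrix of $A$ outside $V$. In the acyclic case, $C$ is nilpotent. In the non-negative case, $0\le(C^n)_{rq}\le(A^n)_{rq}$, and $\sum_nA^n$ converges. In both cases $\sum_nC^n$ converges and inverts $I-C$. □

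### A.2 Proof of Theorem 1

*Proof.* **(i) ⇔ (ii).** Put $D=T(I-\tilde A)-(I-A)S$. If $x$ has residual $e=x(I-A)-u$ in context $u$, then the residual of $xT$ in context $uS$ is
$$xT(I-\tilde A)-uS=xD+eS. \tag{4}$$

By (1), an outcome $x$ of $\pi(\Theta)\leftarrow v$ has residual $e\in\mathbb R^{\pi(\Theta)}$. Every pair $(x,e)\in\mathbb R^p\times\mathbb R^{\pi(\Theta)}$ arises in this way: take $v=x$ and $u=x(I-A)-e$. The aggregate $xT$ of an outcome always agrees with $vT$ on $\Theta$, because $(xT)_j$ depends only on $x_{\pi(j)}$. So, by (1) again, $xT$ is the high-level outcome exactly when its residual lies in $\mathbb R^\Theta$. Hence (2) is equivalent to
$$xD+eS\in\mathbb R^\Theta\qquad\text{for all }\Theta,\ x\in\mathbb R^p,\ e\in\mathbb R^{\pi(\Theta)}. \tag{5}$$

The case $\Theta=\emptyset$ says that $D=0$. Given this, the case $\Theta=\{i\}$ says that the rows of $S$ indexed by $\pi(i)$ vanish outside column $i$, that is, $\pi(i)\cap\Pi(j)=\emptyset$ for $j\ne i$. The other cases follow from these by linearity in $e$. Thus (2) is equivalent to (ii). The rank requirement on $S$ follows from $D=0$, since $T(I-\tilde A)$ has rank $k$.

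**(ii) ⇔ (iii).** The sets $\pi(j)$ are pairwise disjoint, and so are the sets $\Pi(j)$. The second condition in (ii) therefore says that the blocks are disjoint. In that case, the part of $(I-A)S=T(I-\tilde A)$ in rows $B(i)$ and column $j$ reads
$$(I-A)_{ij}\,\mathbf s_j=(\delta_{ij}-\tilde a_{ij})\,\mathbf t_i\quad(i\ge1),\qquad -A_{0j}\mathbf s_j=0\quad(i=0).$$
These are the equations (3). □

### A.3 Proof of Theorem 2

*Proof.* By All-In, a walk in $\mathcal G_\pi$ can be followed in the low-level graph from any member of its first cluster. A cycle in $\mathcal G_\pi$ would thus give an infinite low-level walk, which proves the remark on acyclicity. (This argument also appears in Massidda et al., 2026, Proposition 1.)

Let $Z$ be the union of the sink clusters. For the same reason, every variable $q$ has an *exit path*: a directed path to some $z(q)\in Z$ that enters a new cluster at each step. It is empty if $q\in Z$.

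**Construction.** Write $A=A_{\rm in}+A_{\rm out}$, separating edges within clusters from edges between them. For a column vector $w$ supported on $Z$, set
$$s=(I-A)^{-1}w,\qquad t=(I-A_{\rm in})s=w+A_{\rm out}s. \tag{6}$$
Let column $j$ of $S$ and of $T$ equal $s$ and $t$, respectively, on $\pi(j)$, and zero elsewhere. Let $\tilde A$ be the $0/1$ adjacency matrix of $\mathcal G_\pi$.

Take the clusters as blocks. The first expression for $t$ gives $(I-A_{ii})\mathbf s_i=\mathbf t_i$. By One-Child, the second gives $A_{ij}\mathbf s_j=\mathbf t_i$ whenever $i\to j$. For all other $i\ne j$ we have $A_{ij}=0$ and $\tilde a_{ij}=0$. So (3) holds.

The invertible matrix $I-A$ is block triangular, so its principal submatrices on unions of clusters are invertible. The high-level model is acyclic. Both models therefore have the required solvability, and Theorem 1 gives a marginalization-free abstraction with clusters $\pi$ *provided no entry of $t$ vanishes*.

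Each $t_q$ and each $(AT)_{rj}$ is a linear form in $w$. Finitely many hyperplanes cannot cover a real vector space, so it suffices to show that none of the required forms is identically zero.

**Part (a).** Expand $t=w+A_{\rm out}\sum_nA^nw$. The coefficient of $w_z$ in $t_q$ is the total weight of the walks from $q$ to $z$ that are empty or begin by changing cluster. For $z=z(q)$ these include the exit path, so the coefficient is non-zero.

Now let $r\to q$ with $q\in\pi(j)$. The coefficient of $w_{z(q)}$ in $(AT)_{rj}=\sum_{q'\in\pi(j)}a_{rq'}t_{q'}$ is again the total weight of a set of walks, now from $r$ to $z(q)$. This set contains $r\to q$ followed by the exit path of $q$, so this coefficient is non-zero too.

**Part (b).** For $q\in Z$ we have $t_q=w_q$. Otherwise let $q\in\pi(i)$, put $z=z(q)$, and take $w$ to be the $z$th unit vector. Let $W$ be the union of $\pi(i)$ and its ancestor clusters. No edge enters $W$. By One-Child and acyclicity, the edges leaving $W$ are exactly those from $\pi(i)$ to its child.

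It follows that $U_W=X_W(I-A_{WW})$. Since $w_W=0$, it also follows that $(I-A_{WW})s_W=A_{WW^c}s_{W^c}$ equals $\mathbf t_i$ on $\pi(i)$ and zero elsewhere. Therefore
$$X_z=Xw=Us=X_{\pi(i)}\mathbf t_i+U_{W^c}s_{W^c}.$$
The last term is independent of $X_W$, which is a function of $U_W$. If $t_q=0$, then $X_z$ is independent of $X_q$ given $X_{\pi(i)\setminus\{q\}}$. But the exit path d-connects $q$ and $z$ given this set, contradicting faithfulness. □

## B EXAMPLES

### B.1 Example 1: A Variable Outside Every Block

Let $X_1=aX_2+U_1$ and $X_2=U_2$. Take $k=1$, $\tilde A=0$ and $T=S=(1,0)^\top$. The only block is $\{1\}$, and the first two equations in (3) hold for every $a$. Yet $Y_1=U_1$ is an abstraction exactly when $a=0$, which is the condition $A_{01}\mathbf s_1=0$. So the blocks of an abstraction need not cover all the variables, and when they do not, the last equation in (3) cannot be dropped.

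### B.2 Example 2: Faithfulness Does Not Give $T$-faithfulness

With independent standard Gaussian noise, let
$$X_1=U_1,\qquad X_2=X_1+U_2,\qquad X_3=X_1+2X_2+U_3,\qquad X_4=X_2-X_3+U_4.$$
The partition $\{1\},\{2,3\},\{4\}$ satisfies All-In and One-Child, and its cluster graph is a chain. The covariance matrix and its inverse are
$$\Sigma=\begin{pmatrix}1&1&3&-2\\1&2&5&-3\\3&5&14&-9\\-2&-3&-9&7\end{pmatrix},\qquad \Sigma^{-1}=\begin{pmatrix}3&1&-1&0\\1&6&-3&-1\\-1&-3&2&1\\0&-1&1&1\end{pmatrix}.$$

No two variables are marginally independent, since $\Sigma$ has no zero entry. Independence of $X_a$ and $X_b$ given $X_c$ would require $\Sigma_{ab}\Sigma_{cc}-\Sigma_{ac}\Sigma_{bc}=0$. For $c=1,2,3,4$, with the remaining pairs $a<b$ in lexicographic order, these numbers are
$$(2,-1,-3),\qquad(1,-1,-3),\qquad(-1,-1,3),\qquad(1,3,8).$$
Finally, $\Sigma^{-1}$ shows that the only independence given two variables is that of $X_1$ and $X_4$ given $X_2,X_3$. This is a d-separation, so the model is faithful.

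Consider any abstraction with these clusters. By Theorem 1, its blocks are the clusters and $(1,-1)^\top\mathbf s_3=\tilde a_{23}\mathbf t_2$. The scalar $\mathbf s_3$ is non-zero because $S$ has rank $3$. Hence $\mathbf t_2$ is a multiple of $(1,-1)^\top$, and $(AT)_{12}=(1,1)\,\mathbf t_2=0$, although $X_1$ has edges into the second cluster. No such abstraction is $T$-faithful.
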